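\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{note}{Note}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}

\title{\bf A Short Proof of False Discovery Rate Control for Complex Multi-Way Classified Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short, self-contained proof of the main result of Nandi and Sarkar on the Generalized Grouped Benjamini-Hochberg (BH) procedure. It states that the oracle form of the procedure controls the False Discovery Rate (FDR) under positive regression dependence, and that the data-adaptive form does so under independence. We derive both statements from one comparison: under positive regression dependence, the FDR of a weighted BH procedure is at most the expected number of false rejections of the Bonferroni procedure with the same weights. The weights may be any non-decreasing functions of the p-values, and the proof is a change of variable followed by a telescoping sum. We also solve the recursion that defines the data-adaptive weights, after which the hierarchy, the overlaps and the number of classifications play no role.
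\end{abstract}

\section{Introduction}

The hypotheses in a large study can often be grouped in several ways at once. In an electroencephalography experiment, for example, they are grouped by electrode, the electrodes are grouped by brain region, and an electrode on a boundary belongs to two regions. Comparing two sets of electrodes imposes two such hierarchies on the same hypotheses.

\citet{NS21} encoded structures of this kind in p-value weights for the procedure of \citet{BH95}. Their main result has two halves. The oracle Generalized Grouped BH (Gen-GBH) controls the FDR when the p-values are Positively Regression Dependent on the Subset (PRDS) of null p-values, and its data-adaptive version (DA-Gen-GBH) controls the FDR under independence. These are their Theorems 5 and 6. Each half rests on a different general theorem quoted from earlier work, and the second also needs a calculation through the levels of the hierarchy.

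In this article we prove both halves by one argument, which reduces the BH procedure to the Bonferroni procedure. We keep the procedures and the assumptions unchanged, we cover both versions of PRDS allowed by Nandi and Sarkar, and we use no earlier theorem on the FDR.

Section 2 reviews the existing proofs and states the comparison with the Bonferroni procedure. Section 3 applies it to the oracle and data-adaptive procedures, and Section 4 concludes. The three supporting proofs are in the Appendix.

\section{Existing research and our contributions}

\subsection{FDR control with fixed and estimated weights}

FDR control of the BH procedure under PRDS is due to \citet{BY01}. \citet{S02} gave a proof by summation by parts. The shortest proof we know is the telescoping argument of \citet{FDR09}, as presented by \citet{W22}. Fixed weights were treated by \citet{GRW06} and \citet{BR08}, and oracle weights for disjoint groups by \citet{HZZ10}.

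Estimated weights, such as that of \citet{STS04}, are usually handled by a separate criterion for independent p-values. It bounds the FDR through the expected inverse weights, recomputed with one p-value set to zero \citep{BKY06,S08,BR09}. The same division into two cases appears in recent work. \citet{IWR26} give one theorem for PRDS p-values with weights independent of them, and another for independent p-values with monotone weights. \citet{BN25} extend the criterion to filtered rejection sets and apply it to the weights of Nandi and Sarkar.

\subsection{Our contribution}

We make two simplifications. First, Result~\ref{res} below replaces both the fixed-weight theorem and the criterion for estimated weights. Its key step is the change of variable (\ref{scale}), which lets PRDS act directly on a data-dependent threshold. Second, Lemma~\ref{closed} shows that the recursion for the estimated weights is constant along each branch of a hierarchy. The resulting threshold is a fixed convex combination of single-group thresholds, and its Bonferroni bound takes one display.

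\subsection{Critical appraisal of our proof in comparison to other proofs}

The shortest route to the main result that we know in the literature has three parts:
\begin{enumerate}
\item[(a)] prove the fixed-weight theorem under PRDS;
\item[(b)] prove the criterion for estimated weights under independence, by a leave-one-out argument or a super-uniformity lemma \citep{BR08,RBWJ19};
\item[(c)] verify the criterion for the recursive weights.
\end{enumerate}
For (c), \citet{NS21} use an induction to obtain monotonicity, separate expectation calculations for one level and for several levels, and a further argument for simultaneous classifications. Our proof does (a) and (b) together, in no more space than (a) alone. In (c) it removes the separate cases and the normalizing factors, and monotonicity can be read off from a formula. The saving lies in the data-adaptive half, which carries most of the original work. For the oracle half taken alone, our argument is a compact rearrangement of the classical one, and we claim no more for it.

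Two ingredients are borrowed. The identity (\ref{abel}) is the summation by parts of \citet{S02}, written without leave-one-out rejection counts. The replacement of $1-\lambda$ by an indicator in (\ref{swap}) appears in \citet[Lemma 1]{NS18} and in \citet{NS21}. Single-group adaptive Bonferroni procedures were studied by \citet{FG09} and \citet{G09}.

We have not found Result~\ref{res} for data-dependent weights in the literature. The closest results we know concern a single weight common to all hypotheses. \citet[Appendix A.4 of the arXiv version]{BCLRS23} bound the FDR of Storey's procedure under PRDS by conditional expectations of the inverse estimate. \citet[Section 8]{R26} obtains an expected-ratio guarantee for BH at a monotone random level.

\subsection{Preliminaries}

Let $\mathbf P=(P_1,\ldots,P_N)$ be the p-values for $H_1,\ldots,H_N$, let $I^0$ index the true nulls, and fix $\alpha\in(0,1)$. If a procedure makes $R$ rejections, $V$ of them false, then $\mathrm{FDR}=E[V/\max(R,1)]$. Monotonicity in $\mathbf P$ is always coordinatewise. An event is \emph{decreasing} if its indicator is a non-increasing Borel function of $\mathbf P$.

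\begin{assump}\label{unif}
Every $P_i$ with $i\in I^0$ is uniform on $(0,1)$.
\end{assump}

\begin{assump}[PRDS]\label{prds}
For every $i\in I^0$ and every decreasing event $D$, the probability $\Pr(D\mid P_i=x)$ is non-increasing in $x$.\footnote{As usual, this refers to a fixed version of the conditional distribution. The weights in Section 3 take finitely many values, so Theorems~\ref{oracle} and \ref{adaptive} use only finitely many events, and the choice of version is immaterial for them.}
\end{assump}

\emph{Weak PRDS} is the same condition with $P_i\le x$ in place of $P_i=x$. Independent p-values satisfy Assumption~\ref{prds}, because conditioning on $P_i=x$ then only sets the $i$th coordinate to $x$.

\begin{defn}[Weighted BH]
Given weights $W_i=W_i(\mathbf P)\in[0,\infty]$, let $R$ be the largest $k\in\{0,\ldots,N\}$ such that at least $k$ of the products $W_jP_j$ are at most $k\alpha/N$, with $\infty\cdot0=0$. The weighted BH rejects the $R$ hypotheses with the smallest products.
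\end{defn}

Write
\[
T_i=\frac{\alpha}{NW_i}\in[0,\infty],\qquad K=\max(R,1).
\]
The weighted Bonferroni procedure rejects $H_i$ when $P_i\le T_i$. The weighted BH rejects $H_i$ only if $P_i\le KT_i$, so
\begin{equation}\label{fdr}
\mathrm{FDR}\le\sum_{i\in I^0}E\left[\frac{\ind(P_i\le KT_i)}{K}\right].
\end{equation}

\begin{result}\label{res}
Let every $W_i$ be a non-decreasing Borel function of $\mathbf P$. Under Assumptions~\ref{unif} and \ref{prds}, the weighted BH satisfies
\[
\mathrm{FDR}\le\sum_{i\in I^0}\Pr(P_i\le T_i).
\]
If the weights are constants, weak PRDS may replace Assumption~\ref{prds}.
\end{result}

In other words, $K$ can be replaced by $1$ in (\ref{fdr}). The proof is in Appendix~\ref{A1}.

\section{FDR control under generalized classification}

There are $S\ge1$ fixed classifications of the hypotheses. Classification $s$ is a tree with levels $0,\ldots,L_s$. Its root is $\{1,\ldots,N\}$, and each group before the last level is covered by its subgroups at the next level, which may overlap. Let $\mathcal G_s$ list the groups at the last level, and let $\mathcal G$ be the combined list over all $s$. A set reached along several branches is listed once for each branch.

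Each $G\in\mathcal G_s$ thus determines a branch $G_0\supseteq G_1\supseteq\cdots\supseteq G_L=G$, where $L=L_s$. Let $m_l$ be the number of subgroups of $G_{l-1}$, and put $M_G=m_1\cdots m_L$.

\subsection{Oracle Procedure}

Let $n^0_G=|G\cap I^0|$, $\pi^0_G=n^0_G/|G|$ and $\pi^0=|I^0|/N$. Nandi and Sarkar define group effects along each branch by
\[
w_{G_0}=\pi^0,\qquad
w_{G_l}=\frac{\pi^0(1-\pi^0)}{w_{G_{l-1}}}\cdot\frac{\pi^0_{G_l}}{1-\pi^0_{G_l}}.
\]

\begin{defn}[Gen-GBH]
The Gen-GBH is the weighted BH with
\begin{equation}\label{weights}
\frac1{W_i}=\frac1S\sum_{s=1}^S\frac1{C_s}\sum_{G\in\mathcal G_s:\,G\ni i}\frac1{w_G},
\qquad\text{where}\quad
C_s=\frac1N\sum_{G\in\mathcal G_s}\frac{n^0_G}{w_G}.
\end{equation}
\end{defn}

As in the original, the definition presupposes $0<C_s<\infty$.

\begin{thm}[Theorem 5 of Nandi and Sarkar]\label{oracle}
Under Assumption~\ref{unif} and either version of PRDS, the Gen-GBH has $\mathrm{FDR}\le\alpha$.
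\end{thm}

\begin{proof}
Summing (\ref{weights}) over $i\in I^0$ counts each $G$ exactly $n^0_G$ times, so $\sum_{i\in I^0}1/W_i=N$. The weights are constants, so Result~\ref{res} gives $\mathrm{FDR}\le\sum_{i\in I^0}T_i=\alpha$.
\end{proof}

\begin{note}
The proof does not use the values of the $w_G$, and it allows $w_G=\infty$. A group without true nulls may contribute a term $0/0$ to $C_s$. Such a group enters no null hypothesis's inner sum in (\ref{weights}). Any finite non-negative value for that term therefore gives $\sum_{i\in I^0}1/W_i\le N$, which suffices.
\end{note}

\subsection{Data-Adaptive Procedure}

Fix $\lambda\in(0,1)$, and write $B_A=\sum_{j\in A}\ind(P_j>\lambda)$ for any set $A$ of indices. Along the branch ending at $G$, Nandi and Sarkar estimate the numbers of true nulls by
\begin{equation}\label{nhat}
\hat n^0_{G_L}=\frac{1+B_G}{1-\lambda},\qquad
\hat n^0_{G_{l-1}}=m_l\,\hat n^0_{G_l}\quad(1\le l\le L),
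\end{equation}
and the group effects by
\begin{equation}\label{what}
\hat w_{G_0}=\frac{\hat n^0_{G_0}}{N},\qquad
\hat w_{G_1}=\frac{m_1\hat n^0_{G_1}}{N},\qquad
\hat w_{G_l}=\hat w_{G_{l-2}}\,\frac{m_l\,\hat n^0_{G_l}}{\hat n^0_{G_{l-1}}}\quad(2\le l\le L).
\end{equation}
In (\ref{nhat}), the estimate for an ancestor depends on the last-level group from which one starts. These recursions are therefore run separately for each $G\in\mathcal G$.

\begin{defn}[DA-Gen-GBH]
The DA-Gen-GBH is the weighted BH whose weights $\widehat W_i$ are given by (\ref{weights}), with $\hat n^0_G$ and $\hat w_G$ in place of $n^0_G$ and $w_G$.
\end{defn}

\begin{lemma}\label{closed}
The constants $c_G=1/(SM_G)$, $G\in\mathcal G$, sum to one, and the thresholds $\widehat T_i=\alpha/(N\widehat W_i)$ are
\begin{equation}\label{mix}
\widehat T_i=\alpha\sum_{G\in\mathcal G:\,G\ni i}c_G\,\frac{1-\lambda}{1+B_G}.
\end{equation}
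\end{lemma}

\begin{lemma}\label{bonf}
Let $\mathcal G$ be any finite list of groups, let $c_G\ge0$ be constants summing to one, and define $\widehat T_i$ by (\ref{mix}). Under Assumption~\ref{unif} and independence of the p-values,
\[
\sum_{i\in I^0}\Pr(P_i\le\widehat T_i)\le\alpha.
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{A2} and \ref{A3}.

\begin{thm}[Theorem 6 of Nandi and Sarkar]\label{adaptive}
Under Assumption~\ref{unif} and independence of the p-values, the DA-Gen-GBH has $\mathrm{FDR}\le\alpha$.
\end{thm}

\begin{proof}
By Lemma~\ref{closed}, each $\widehat T_i$ is non-increasing in $\mathbf P$, so each $\widehat W_i$ is non-decreasing. Apply Result~\ref{res} and then Lemma~\ref{bonf}.
\end{proof}

\subsection{Special cases and scope}

\begin{note}
Theorems 1--4 of \citet{NS21} are included. Taking $S=1$ gives their two hierarchical procedures. Taking every $L_s=1$, with disjoint groups in each classification, gives their two $S$-way procedures, because all the normalizing factors then equal one. For the oracle weights, $C_s=\sum_{G\in\mathcal G_s}(|G|-n^0_G)/(N-|I^0|)=1$. For the estimated weights, see Appendix~\ref{A2}.
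\end{note}

\begin{note}
The proof of Theorem~\ref{adaptive} uses only that each null p-value is independent of the vector of all the others. The non-null p-values may depend on one another arbitrarily. The proof also applies to any thresholds of the form in Lemma~\ref{bonf}, whether or not the groups come from trees.
\end{note}

\begin{note}
Result~\ref{res} applies to the DA-Gen-GBH under PRDS, but Lemma~\ref{bonf} and Theorem~\ref{adaptive} can then fail. Take a single group in which all hypotheses are true and all p-values equal one uniform variable $U$. If $N\alpha(1-\lambda)\ge\lambda$, every hypothesis is rejected when $U\le\lambda$. Hence $\mathrm{FDR}\ge\lambda$, which may exceed $\alpha$. This failure of Storey's procedure is known \citep{BR09}.
\end{note}

\section{Conclusion}

Both guarantees for the Generalized Grouped BH follow from the corresponding guarantees for the weighted Bonferroni procedure. Positive dependence and monotonicity of the weights justify that reduction, whether the weights are fixed or estimated. What remains is a count over the groups, and independence is needed only in the count for the estimated weights. For a new monotone weighting scheme, it is likewise enough to bound the expected number of false Bonferroni rejections.

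\appendix
\section{Proofs}

\subsection{Proof of Result~\ref{res}}\label{A1}

Fix $i\in I^0$ and put $Z_k=\ind(P_i\le kT_i)/k$ for $k=1,\ldots,N$. By (\ref{fdr}), it suffices to show that $E[Z_K]\le E[Z_1]$.

Let $D$ be a decreasing event. Conditioning on $P_i=x$ and substituting $x=ku$ gives
\begin{equation}\label{scale}
E[Z_k\ind_D]=\int_0^{1/k}\Pr\bigl(D\cap\{T_i\ge u\}\mid P_i=ku\bigr)\,du.
\end{equation}
The event $D\cap\{T_i\ge u\}$ is decreasing and does not involve $k$. As $k$ grows, the range of integration shrinks and, by PRDS, the integrand does not increase. Hence $E[Z_k\ind_D]$ is non-increasing in $k$.

Lowering the p-values cannot raise any $W_jP_j$, so each event $\{K>k\}$ is decreasing. Every term of the sum in
\begin{equation}\label{abel}
Z_K=Z_1+\sum_{k=1}^{N-1}(Z_{k+1}-Z_k)\,\ind(K>k)
\end{equation}
therefore has non-positive expectation, and $E[Z_K]\le E[Z_1]$.

For constant weights under weak PRDS, replace (\ref{scale}) by
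\[
E[Z_k\ind_D]=\min(T_i,1/k)\,\Pr(D\mid P_i\le kT_i),
\]
read as zero if $T_i=0$. Both factors are non-increasing in $k$, so (\ref{abel}) applies as before. \qed

\subsection{Proof of Lemma~\ref{closed}}\label{A2}

By (\ref{nhat}), the two starting values in (\ref{what}) are equal and every ratio $m_l\hat n^0_{G_l}/\hat n^0_{G_{l-1}}$ is one. Thus
\[
\hat w_G=\hat n^0_{G_0}/N=M_G\,\hat n^0_G/N.
\]
The normalizing factor in (\ref{weights}) becomes $\sum_{G\in\mathcal G_s}1/M_G$. This equals one, since $1/M_G$ is the probability of reaching $G$ from the root by choosing a subgroup uniformly at each level. Hence $\sum_{G\in\mathcal G}c_G=1$, and (\ref{weights}) reads $1/\widehat W_i=N\sum_{G\ni i}c_G/\hat n^0_G$, which is (\ref{mix}). \qed

\subsection{Proof of Lemma~\ref{bonf}}\label{A3}

Fix $i\in I^0$. Replacing each $B_G$ in (\ref{mix}) by $B_{G\setminus\{i\}}$ gives an upper bound on $\widehat T_i$ that is independent of the uniform variable $P_i$. Therefore
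\begin{equation}\label{swap}
\Pr(P_i\le\widehat T_i)
\le\alpha\sum_{G\ni i}c_G\,E\left[\frac{1-\lambda}{1+B_{G\setminus\{i\}}}\right]
=\alpha\sum_{G\ni i}c_G\,E\left[\frac{\ind(P_i>\lambda)}{\max(B_G,1)}\right].
\end{equation}
The equality holds because the event $\{P_i>\lambda\}$ has probability $1-\lambda$, is independent of $B_{G\setminus\{i\}}$, and implies $B_G=1+B_{G\setminus\{i\}}$. For each $G$, the last fractions sum to at most one over $i\in G\cap I^0$. Summing (\ref{swap}) over $i\in I^0$ thus gives at most $\alpha\sum_Gc_G=\alpha$. \qed

\end{document}
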